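# Greedy Heuristics for Covering Integer Programs with Bounds Independent of the Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Two deterministic heuristics are analyzed for the problem minimize $cx$, $Ax\ge b$, $0\le x\le u$, $x$ integer, where the data are non-negative rationals and each column of $A$ has at most $d$ nonzero entries. The first is a greedy rule whose solution costs at most $2\lceil\log_2 d\rceil+4$ times the optimum. The second calls the first polylogarithmically often, with reweighting and rounding between calls, and has ratio at most $\ln d+4$. Neither calls a linear programming solver. Both use a number of arithmetic operations nearly linear in the number of nonzero entries, whatever the magnitude of the data. The best published ratio is $\ln d+\ln\ln d+O(1)$, obtained by linear programming.

## 1. Introduction

We study the covering integer program

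$$\text{minimize } cx\quad\text{subject to}\quad Ax\ge b,\quad 0\le x\le u,\quad x\text{ integer}. \tag{P}$$

The $m\times n$ matrix $A$ and the vectors $b,c$ are non-negative and rational, and each $u_j$ is a non-negative integer or $\infty$. We assume that (P) has an optimal solution $x^*$ of value $z^*>0$. Let $d_j$ be the number of nonzero entries in column $j$, and put $d=\max_j d_j$ and $N=m+n+\sum_j d_j$. Running times count arithmetic operations, comparisons and roundings to an integer.

Dobson [7] extended Chvátal's analysis of set covering [6] to (P). For integral $A$ and $b$, his greedy heuristic has ratio $H(\max_j\sum_i a_{ij})$, where $H$ is the harmonic number. For rows scaled so that all nonzero entries are at least 1, a variant has ratio $\max_j\{\ln\sum_i a_{ij}+1+H(d_j)\}$. These bounds, like that of Fisher and Wolsey [10], grow with the coefficients. When there are no upper bounds, rounding the data first gives $O(\log m)$ [15].

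For general (P), logarithmic bounds free of the coefficients have come from linear programming. Kolliopoulos and Young [12] obtained $O(\log 2d)$ with the ellipsoid method, and asked for a "faster (possibly greedy?)" algorithm of ratio $O(\log m)$. Chen, Harris and Srinivasan [5] reached $\ln d+O(\ln\ln d)$. The closest work to ours is that of Chekuri and Quanrud [4]. Their deterministic algorithm has ratio $\ln d+\ln\ln d+O(1)$. When the nonzero entries lie in $[1/C,C]$, it takes $\tilde O(N\log C)$ time.

We give two heuristics whose ratios and operation counts are both free of the coefficients (Theorem 5.1).

* Greedy A has ratio $2\lceil\log_2 d\rceil+4$ and takes $O(N\log^2N\log 2d)$ operations. It never undoes a choice. This answers the greedy form of the question in [12].
* Greedy B has ratio $\ln d^*+4$ and takes $O(N\log^3N\log^6 2d)$ operations, where
$$d^*=\frac{\sum_j d_jc_jx_j^*}{cx^*}\le d .$$

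Thus Greedy B removes both the $\ln\ln d$ from the ratio in [4] and the $\log C$ from its running time. For 0-1 variables, both heuristics are faster by a factor $\log N$.

Several ingredients are borrowed. Knapsack cover inequalities, and the plan of either rounding a point or cutting it off, come from Carr et al. [3]. On a single row, Greedy A is the algorithm of Carnes and Shmoys [2]. Withdrawing the offers of satisfied rows follows the primal-dual view of greedy algorithms in [11], and heaps are used much as in [13]. Sampling followed by row-by-row repair is the scheme of [4], made deterministic as in [14]. The reweighting is the standard multiplicative one [1]. Our contributions are the schedule that gives Greedy A its logarithmic ratio, its use to produce cuts with bounded coefficients, and the rounding estimate of Lemma 3.3.

In § 2 we analyze Greedy A for 0-1 variables. In § 3 it is used to round or cut off a trial vector, and § 4 repeats that step to obtain Greedy B. General upper bounds are treated in § 5, and § 6 records some limitations.

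## 2. The First Heuristic and Its Error

In §§ 2–4 the variables are 0-1 and all $c_j$ and $b_i$ are positive. There $d$ and $N$ may be any upper bounds on the quantities defined above, with $d\le N$. For a vector $v$ and a set $S$ of columns, write $v(S)=\sum_{j\in S}v_j$.

Let $r_i(S)=b_i-\sum_{j\in S}a_{ij}$. The set $S$ *covers* row $i$ if $r_i(S)\le0$. If it does not, define the vector $k_i^S$ by

$$k_{ij}^S=\begin{cases}\min\{1,\;a_{ij}/r_i(S)\},& j\notin S,\\ 0,& j\in S.\end{cases}$$

A feasible $x$ supplies at least $r_i(S)$ from columns outside $S$. It therefore satisfies the knapsack cover inequality

$$k_i^Sx\ge1. \tag{2.1}$$

For use in § 3 we let a row stop before it is covered. Fix a vector $y\ge0$ and a *target* $t_i$ for each row. Say that $S$ *settles* row $i$ if it covers the row or if $k_i^Sy\ge t_i$. In the *plain* case all targets are $\infty$, and settling means covering.

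The heuristic keeps a set $S$ of bought columns and multipliers $\lambda_{iT}\ge0$. Row $i$ has *level* $\ell_i=\sum_T\lambda_{iT}$, and it *offers* $p_{ij}=\sum_T\lambda_{iT}k_{ij}^T$ for column $j$. A column is *tight* if the offers of the active rows add up to its cost. Offers of retired rows do not count. To *start afresh* is to set $S=\emptyset$ and $\lambda=0$, and to make active the rows that $\emptyset$ does not settle.

```
Raise(i, B)
  while row i is active and ℓ_i < B do
    begin
      increase λ_iS until ℓ_i = B or some j ∉ S with a_ij > 0 is tight
      if such a j is tight then
        add one such j to S and retire every active row that S now settles
    end

Greedy A
  for each row i do
    start afresh with row i alone;  Raise(i, ∞);  Q_i ← S;  L_i ← ℓ_i
  start afresh with all rows;  q ← ⌈log₂ d⌉
  for phase s = 1, ..., q do
    for each row i do Raise(i, 2^(s−1−q) · L_i)
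  return S together with Q_i for every row i that is still active
```

The runs in the first loop are the *solo runs*. They fix the scale on which each row bids.

**Theorem 2.1.** For 0-1 variables, plain Greedy A returns a feasible solution of cost at most $(2\lceil\log_2d\rceil+3)z^*$. With any targets it takes $O(N\log N\log2d)$ operations.

Offers for a column do not change after it is bought. Hence, at all times and for every column,

$$\sum_{i\text{ active}}p_{ij}\le c_j. \tag{2.2}$$

When a column is bought, we say that each active row *pays* its offer. These payments add up to the cost of the column.

**Lemma 2.2.** Row $i$ pays at most $2\ell_i$ in total, and at most $\ell_i$ if it is still active. In particular $c(Q_i)\le2L_i$.

*Proof.* While the row is active, it has paid $\sum_T\lambda_{iT}k_i^T(S)$. Each $T$ in this sum lies in $S$, and $S$ does not cover the row. Thus
$$k_i^T(S)\le\sum_{j\in S\setminus T}a_{ij}/r_i(T)<1.$$
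The purchase that retires the row adds one more payment $p_{ij}\le\ell_i$. ∎

A *packing* is a family of numbers $\mu_{iT}\ge0$, indexed by pairs in which $T$ does not settle row $i$, such that $\sum\mu_{iT}k_i^T\le c$. Its value is $|\mu|=\sum\mu_{iT}$.

**Lemma 2.3.** With any targets, the set $\bar S$ returned by Greedy A contains, for each row $i$, a subset $S_i$ that settles it. The run also yields a packing $\mu$ with $c(\bar S)\le(2q+3)|\mu|$.

*Proof.* Let $S_i$ be the set $S$ at the moment row $i$ retires, or $Q_i$ if the row stays active. Rows settled by $\emptyset$ have $S_i=\emptyset$ and can be ignored.

Put $B_{is}=2^{s-1-q}L_i$. We exhibit $q+1$ packings. Since a column meets at most $2^q$ rows, the multipliers of the solo runs, divided by $2^q$, form a packing of value $D_0=\sum_iB_{i1}$. For $1\le s\le q$, the multipliers of the rows active at the end of phase $s$ form a packing by (2.2). Its value $D_s$ is the sum of $B_{is}$ over those rows.

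Let $s(i)$ be the phase in which row $i$ retires, or $q+1$ if it never does. Since $B_{i,s(i)}=B_{i1}+\sum_{s<s(i)}B_{is}$,

$$\sum_iB_{i,s(i)}=D_0+D_1+\dots+D_q.$$

By Lemma 2.2, a row that retires pays at most $2B_{i,s(i)}$. The rows that stay active pay at most $D_q$ together, and each adds a set $Q_i$ of cost at most $2L_i=2B_{i,s(i)}$. Hence $c(\bar S)\le2(D_0+\dots+D_q)+D_q$. Take the packing of largest value. ∎

*Proof of Theorem 2.1.* By (2.1), every packing has $|\mu|\le\sum\mu_{iT}k_i^Tx^*\le z^*$. The error bound follows from Lemma 2.3.

For the operation count, sort each row. Call an unbought column *full* in row $i$ if $a_{ij}\ge r_i(S)$. For each active row keep $r_i(S)$, the sum of $y_j$ over its full columns, and the sum of $a_{ij}y_j$ over its other unbought columns. An entry becomes full at most once in a run, so all tests for settling take $O(N)$ operations.

Keep also the slack of each column in (2.2). During a call Raise$(i,B)$, accumulate the total increase $\sigma_1$ of the multipliers, and the sum $\sigma_2$ of the increases each divided by the current $r_i(S)$. A full column loses slack at rate 1 in $\sigma_1$. Any other unbought column loses it at rate $a_{ij}$ in $\sigma_2$. Two heaps, keyed by the value of $\sigma_1$ or $\sigma_2$ at which a column becomes tight, give the next event. A column changes heaps at most once, and offers are written out when the call ends.

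A call therefore costs $O(\log N)$ per entry of row $i$. A retirement changes at most one key per entry of the retired row, for $O(N\log N)$ operations in all. Each row is called $q+1$ times, which gives the count. ∎

Within the same count we obtain the vector $\sum\mu_{iT}k_i^T$, the totals $\sum_T\mu_{iT}$, and each $S_i$ restricted to the columns of row $i$. Nothing more is needed below.

Let $C_i$ be the set $Q_i$ of the plain run, which covers row $i$, and let $\Lambda=\sum_iL_i$ for that run. In the solo run of row $i$, (2.1) and (2.2) give $L_i\le\sum_{j:a_{ij}>0}c_jx_j$ for every feasible $x$. Therefore

$$\sum_ic(C_i)\le2\Lambda,\qquad \Lambda\le\sum_jd_jc_jx_j,\qquad \Lambda/d\le z^*\le2\Lambda. \tag{2.3}$$

## 3. Rounding or Cutting Off a Trial Vector

Think of $y$ as a guess at $\alpha$ times a feasible solution. Two calls of Greedy A either lead to a solution costing little more than $cy$, or produce an inequality that helps to correct the guess.

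**Theorem 3.1.** Let the variables be 0-1, let $y\ge0$ and $\alpha\ge1$, and put $W=4\lceil\log_2((20\alpha+1)d)\rceil+6$. In $O(\alpha N\log(\alpha N)\log(2\alpha d))$ operations one can find a feasible set $X$, a vector $p$ with $0\le p\le c$, and a number $D\ge0$ such that

$$px\ge D\ \text{ for every feasible }x,\qquad py\le\alpha D, \tag{3.1}$$

$$c(X)\le cy+16.5\,e^{-\alpha}\Lambda+WD. \tag{3.2}$$

**The first call.** Fix the columns of $F=\{j:y_j\ge1\}$ at 1. Run Greedy A on the remaining problem with all targets equal to $\alpha$, and let $S'$ be its output. For each row we obtain a set $S_i$ that settles it, with $F\subseteq S_i\subseteq F\cup S'$.

Call row $i$ *open* if $S_i$ does not cover it. For an open row write $g=k_i^{S_i}$, suppressing $i$. Then:

* $gy\ge\alpha$, and $y_j<1$ wherever $g_j>0$;
* $gx\ge1$ for every feasible $x$;
* if $g(R)\ge1$, then $S_i\cup R$ covers the row.

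These facts alone are too weak. Suppose that all $g_j$ are just below 1, all $y_j$ are tiny, and $gy=\alpha$. Sampling columns with probabilities $y_j$ then fails with probability about $(1+\alpha)e^{-\alpha}$. The factor $1+\alpha$ is what produces the term $\ln\ln d$. We remove it with a second family of inequalities.

For $0<\tau<1/2$, consider the *auxiliary row* $gx\ge\tau$. Let $h^\tau$ be the 0-1 vector of the columns with $g_j>1-\tau$. If $g(T)<\tau$, let $k^{\tau,T}$ be the knapsack cover vector of the auxiliary row at $T$. The next inequality is akin to dual feasible functions [9] and to inequalities of pitch two [8].

**Lemma 3.2.** If $g(T)<\tau$, then $h^\tau\le k^{\tau,T}$, and every feasible $x$ satisfies $(k^{\tau,T}+h^\tau)x\ge2$.

*Proof.* A column with $g_j>1-\tau$ has $g_j>\tau$. It lies outside $T$ and has coefficient 1 in both vectors. This proves the first claim, and the second when $x$ uses such a column.

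Otherwise put $\tau'=\tau-g(T)$. The columns of $x$ outside $T$ have total $g$-value at least $1-\tau+\tau'$, and each has $g_j\le1-\tau$. If two of them have $g_j\ge\tau'$, each contributes 1. If exactly one does, it contributes 1, while the others have total value at least $\tau'$ and contribute at least 1. If none does, together they contribute at least $(1-\tau+\tau')/\tau'\ge2$. ∎

**The second call.** In an open row, let $G=\{j:g_j>1/2\}$ be the set of *large* columns. If $y(G)\ge2\alpha$, create no auxiliary rows.

Otherwise list $G$ by nondecreasing $g_j$ and cut the list into consecutive *groups*. A group begins with a *leader*. It takes further columns as long as their total $y$-value, not counting the leader, stays at most $1/10$. The non-leaders of a group together with the next leader have $y$-value above $1/10$, so there are at most $20\alpha+1$ groups.

For each group let $\tau=1-g_{\text{leader}}$. If $\tau>0$, create the auxiliary row $gx\ge\tau$ with target $2\alpha-h^\tau y$.

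Run Greedy A once on the auxiliary rows of all open rows, with costs $c$, and let $S''$ be its output. This problem is feasible and has size $O(\alpha N)$. Each of its columns has at most $(20\alpha+1)d$ nonzero entries.

Let $z$ be a random 0-1 vector with independent coordinates and $Ez_j=\min(1,y_j)$. Let $R$ be its support.

**Lemma 3.3.** For each open row there is a multilinear function $\psi$, non-negative on 0-1 vectors, such that $\psi(z)\ge1$ whenever $g(S''\cup R)<1$, and $E\psi\le8.25\,e^{-\alpha}$.

*Proof.* Call the event $g(S''\cup R)<1$ *failure*. It allows at most one large column in $S''\cup R$. Put $\hat g_j=1$ on $G$ and $\hat g_j=g_j$ elsewhere. By convexity,

$$1-s\ge4^{-s}\quad(0\le s\le\tfrac12),\qquad 1-s/2\ge2^{-s}\quad(0\le s\le1). \tag{3.3}$$

*Case 1: $y(G)\ge2\alpha$.* Take $\psi=2\prod_{j\in G}(1-z_j/2)$. It is at least 1 on failure, and $E\psi\le2e^{-\alpha}$.

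*Case 2: $S''$ contains a large column $l$.* Take $\psi=2\prod_{j\ne l}(1-\hat g_jz_j)$. On failure $g(R\setminus\{l\})<1/2$, so $\psi\ge1$ by (3.3). Since $g_ly_l\le1$, we have $E\psi\le2e^{1-\alpha}$.

*Case 3: neither holds.* The term $\psi_0=4\prod_j(1-\hat g_jz_j)$ has $E\psi_0\le4e^{-\alpha}$. By (3.3) it is at least 1 on failures with $R\cap G=\emptyset$.

Call a group $\Gamma$ *live* if it has an auxiliary row and the set $T\subseteq S''$ given by Lemma 2.3 settles that row without covering it. For a live group write $k=k^{\tau,T}$ and put

$$\psi_\Gamma=2\sum_{l\in\Gamma}z_l\prod_{j\in G\setminus\{l\}}(1-z_j)\prod_{j\notin G}(1-k_jz_j/2).$$

Let $\psi$ be the sum of $\psi_0$ and these terms.

Suppose failure occurs with $R\cap G=\{l\}$ and $l\in\Gamma$. Since $g_l\ge1-\tau$, we have $g((S''\cup R)\setminus\{l\})<\tau$. Thus $\tau>0$. Since $l\notin S''$, also $g(T)<\tau$, so the group is live. Moreover $g(R\setminus(T\cup\{l\}))<\tau-g(T)$, which gives $k(R\setminus G)<1$. By (3.3), $\psi_\Gamma\ge1$.

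It remains to bound the expectations. Number the large columns $1,2,\dots$ in list order, and let $Y_l$ be the $y$-value of those after $l$. Let $l$ lie in a live group. The vector $h^\tau$ is supported on large columns after the leader, so $h^\tau y\le\frac1{10}+Y_l$. The target is met, and therefore

$$\sum_{j\notin G}k_jy_j\ge2\alpha-y(G)-Y_l-\tfrac1{10}.$$

So the summand of $\psi_\Gamma$ indexed by $l$, with its factor 2, has expectation at most

$$2e^{1/20-\alpha}\,y_l\,e^{(y(G)+Y_l)/2}\prod_{j\in G\setminus\{l\}}(1-y_j)\ \le\ 2e^{1/20-\alpha}\,y_le^{y_l/2}\prod_{j<l}\rho_j .$$

Here $\rho_j=(1-y_j)e^{y_j/2}\in[0,1]$, and we used $(1-y_j)e^{y_j}\le1$ for the large columns after $l$.

From $(2-y_l)e^{y_l/2}\le2$ we get $y_le^{y_l/2}\le2(1-\rho_l)$. The sum $\sum_{l\in G}(1-\rho_l)\prod_{j<l}\rho_j$ telescopes and is at most 1. Hence

$$E\psi\le(4+4e^{1/20})e^{-\alpha}\le8.25\,e^{-\alpha}.\qquad∎$$

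*Proof of Theorem 3.1.* Let $\mu'$ be the packing from the first call, and put
$$p'=\sum\mu'_{iT}k_i^{F\cup T}.$$
Then $0\le p'\le c$. Each vector in the sum satisfies (2.1) and misses its target $\alpha$. Thus $(p',|\mu'|)$ satisfies (3.1).

For the packing $\mu''$ from the second call, let $p''$ be the corresponding combination of the vectors $\frac12(k^{\tau,T}+h^\tau)$. Lemma 3.2 gives $0\le p''\le c$, and $p''x\ge|\mu''|$ for feasible $x$. A missed target means $(k^{\tau,T}+h^\tau)y<2\alpha$. Thus $(p'',|\mu''|)$ also satisfies (3.1).

Let $(p,D)$ be the pair with the larger value. By Lemma 2.3, $c(S')+c(S'')\le WD$.

Now put

$$\Phi(z)=cz+\sum_{i\text{ open}}c(C_i)\psi_i(z).$$

By Lemma 3.3 and (2.3), $E\Phi\le cy+16.5e^{-\alpha}\Lambda$. Keep $z_j=1$ on $F$. Fix the other coordinates in turn, each to the value that gives the smaller expectation of $\Phi$ over the coordinates not yet fixed. The result has $\Phi(z)\le E\Phi$.

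Let $X$ consist of $R\cup S'\cup S''$ together with $C_i$ for each row that this union leaves uncovered. Such a row is open and has $\psi_i(z)\ge1$. This proves (3.2).

For the count, note that each open row has $O(\alpha)$ terms. Up to a constant, each is either a product with one factor per column of the row, or the coefficient of an indeterminate $\xi$ in such a product. For $\psi_\Gamma$, the factor of $j\in\Gamma$ is $1-z_j+\xi z_j$. Working modulo $\xi^2$, store the suffix products of the expected factors and a running product of the fixed ones. Fixing all coordinates then takes $O(\alpha N)$ operations. Theorem 2.1 bounds the rest. ∎

## 4. The Second Heuristic and Its Error

We now repeat this step, shifting weight to the columns that the cuts favor. The bound $p\le c$ keeps the number of repetitions small.

Let $\gamma=1/100$. For a trial value $Z\in[\Lambda/d,2\Lambda]$, choose a rational $\alpha$ with

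$$\ln(16.5\Lambda/Z)\le\alpha\le\ln(16.5\Lambda/Z)+\gamma .$$

Then $2\le\alpha=O(\log2d)$. With $W$ as in Theorem 3.1, put

$$\eta=\frac{\gamma}{\alpha+\gamma},\qquad\theta=\frac\gamma W,\qquad M=\left\lceil\frac{2\lceil\log_22n\rceil}{\eta^2\theta}\right\rceil .$$

```
Trial(Z)
  w ← (1, ..., 1)
  repeat M times
    begin
      y_j ← (α + γ) Z w_j / (c_j Σ_l w_l)   for all j
      compute X, p, D by Theorem 3.1
      if D ≤ θZ then return X
      v_j ← θZ p_j / (D c_j);   w_j ← w_j (1 + η v_j)   for all j
    end
  report failure

Greedy B
  β ← γ / (⌈log₂ d⌉ + 3)
  Z_s ← 2Λ(1 + β)^(−s) for s = 0, 1, ..., ending at the first value below Λ/d
  count the last value as a failure without trying it
  by bisection find s such that Trial(Z_s) succeeds and Z_(s+1) fails
  return the set found by Trial(Z_s)
```

**Theorem 4.1.** Let the variables be 0-1. Suppose that some feasible $x$ has $cx\le U$ and $\sum_jd_jc_jx_j\le\kappa U$, where $1\le\kappa\le d$. Then Greedy B returns a feasible solution of cost at most $(\ln\kappa+3.85)U$. It takes $O(N\log^2N\log^62d)$ operations and needs to know neither $U$ nor $\kappa$.

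**Lemma 4.2.** Trial$(Z)$ succeeds whenever $Z\ge z^*$. Any set that it returns costs at most $(\ln(16.5\Lambda/Z)+1+3\gamma)Z$.

*Proof.* On success we have $cy=(\alpha+\gamma)Z$, $16.5e^{-\alpha}\Lambda\le Z$ and $WD\le\gamma Z$. The cost bound follows from (3.2).

Suppose that $Z\ge z^*$ and the trial fails. In every round $0\le v_j\le1$, because $p\le c$ and $D>\theta Z$. By (3.1),

$$\frac{\sum_jw_jv_j}{\sum_jw_j}=\frac{\theta\,py}{(\alpha+\gamma)D}\le\theta(1-\eta),\qquad\sum_j\frac{c_jx_j^*}{z^*}\,v_j=\frac{\theta Z\,px^*}{Dz^*}\ge\theta .$$

The first inequality shows that the final weights satisfy
$$\ln\sum_jw_j\le\ln n+M\eta\theta(1-\eta).$$
The second, with $\ln(1+\eta v_j)\ge\eta(1-\eta/2)v_j$, shows that a weighted average of the final values $\ln w_j$ is at least $M\eta\theta(1-\eta/2)$. Together they give $M\eta^2\theta/2\le\ln n$, contrary to the choice of $M$. ∎

*Proof of Theorem 4.1.* By (2.3) and Lemma 4.2, the first trial value succeeds and every failing value is below $z^*$. Bisection keeps one success and one failure as its endpoints. It therefore ends at a successful value $Z\le(1+\beta)z^*\le(1+\beta)U$.

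By (2.3), $\Lambda\le\kappa U$. Since $Z\ln(U/Z)\le U-Z$, Lemma 4.2 bounds the cost by

$$Z\big(\ln(16.5\kappa)+3\gamma\big)+U\le\big((1+\beta)(\ln\kappa+2.84)+1\big)U\le(\ln\kappa+3.85)U .$$

There are $O(\log^22d)$ trial values, so at most $O(\log2d)$ trials are run. Each has $M=O(\log N\log^32d)$ rounds, and each round takes $O(N\log N\log^22d)$ operations. ∎

## 5. Case of General Upper Bounds

Writing each variable in binary would make the operation count depend on the size of $u$. We avoid this by buying the low-order part of each variable outright.

**Theorem 5.1.** Let (P) be feasible, with non-negative rational data, arbitrary upper bounds and $z^*>0$. After the reduction below:

(a) Greedy A finds a feasible $\bar x$ with $c\bar x/cx^*\le2\lceil\log_2d\rceil+4$ in $O(N\log^2N\log2d)$ operations.

(b) Greedy B finds a feasible $\bar x$ with
$$\frac{c\bar x}{cx^*}\le\ln d^*+4\le\ln d+4$$
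in $O(N\log^3N\log^62d)$ operations.

*Proof.* Discard empty columns, and lower each $u_j$ to at most $\max\{\lceil b_i/a_{ij}\rceil:a_{ij}>0\}$. Fix the variables of cost zero at their upper bounds and drop the satisfied rows. The remaining part of $x^*$ is still optimal.

We first estimate $z^*$. For $V\ge0$, let $x_j(V)=0$ if $c_j>V$, and $x_j(V)=\min(u_j,V/c_j)$ otherwise. Each coordinate of $Ax(V)$ is nondecreasing, right-continuous and piecewise linear, with at most two breakpoints per nonzero entry. By sorting these we find the least $V$ with $Ax(V)\ge b$ in $O(N\log N)$ operations. We have $x^*\le x(z^*)$, and the vector $\lceil x(V)\rceil$ is feasible with cost at most $2nV$. Hence

$$V\le z^*\le2nV .$$

Lower each $u_j$ to at most $\lfloor2nV/c_j\rfloor$. This keeps $x^*$ feasible.

For column $j$, start with $f=u_j$. While $c_jf>V/(10n)$, create a 0-1 variable standing for a *bundle* of $\lceil f/2\rceil$ copies of the column, and replace $f$ by $\lfloor f/2\rfloor$. Buy the $f_j$ copies that remain at the end. Each column yields $O(\log2n)$ bundles, and the copies bought outright cost at most $V/10\le z^*/10$ in all.

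Drop the rows now satisfied. If none remain, we are done. Otherwise we have a 0-1 problem of size $O(N\log N)$ with at most $d$ nonzero entries per column. Each of its solutions gives a feasible solution of (P).

For every integer $0\le t\le u_j$, some set of bundles has total size between $t-f_j$ and $t$. To see this, go through the bundles in order, and take a bundle exactly when the unmet part of $t$ exceeds $\lfloor f/2\rfloor$. The unmet part then always stays between 0 and the current $f$.

Taking $t=x_j^*$ gives a feasible solution of the 0-1 problem that spends at most $c_jx_j^*$ on the bundles of column $j$. Now apply Theorem 2.1 for (a), and Theorem 4.1 with $U=z^*$ and $\kappa=d^*$ for (b). Adding $z^*/10$ gives the stated bounds. ∎

Both heuristics are also polynomial in bit operations. The increments in a run of Greedy A solve a triangular linear system, whose equations say that a column is tight or that a level has reached its cap. The coefficients have polynomial length, independently of $y$, and hence so do the increments. Each round of a trial therefore multiplies $w_j$ by a number of polynomial length.

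## 6. Some Limitations

Trevisan [16] showed that, unless $\mathcal P=\mathcal{NP}$, set covering with sets of size at most $d$ cannot be approximated within $\ln d-O(\ln\ln d)$ in polynomial time. The leading term in Theorem 5.1(b) is therefore best possible, and at most $O(\ln\ln d)$ can still be gained. We do not claim that the constant 4 is sharp. The constants and logarithmic factors in the operation count of Greedy B are large.

The bound $\ln d+4$ is below Dobson's bound for non-integral data on every instance with $d\ge11$, since his is at least $\ln d+1+H(d)$. It is below his bound for integral data whenever the largest column sum is at least $31d$. For fixed $d$, the difference in both cases grows without limit with the coefficients. For 0-1 matrices, however, $H(d)$ is smaller than $\ln d+4$, so we do not improve the worst case ratio for set covering itself.
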